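\documentclass[10pt,oneside,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trn}{\mathrm{T}}
\newcommand{\ppp}{|\!|\!|}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Variable Selection in High Dimensions with Designs of Limited Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a random design, variables can be selected at the noise level from order $k\log p$ observations. We determine how this depends on the amount of randomness. When the design is drawn from a list of $N$ matrices, coefficients larger than a constant times $\sigma\sqrt{\log p/n}+w/\sqrt{Nn}$ can be selected without false discoveries, where $w$ is a Gaussian width associated with the small coefficients. Orthogonal Matching Pursuit with one correction step achieves this. We prove lower bounds that hold for every list of matrices and every procedure. They match up to constants when the small coefficients are bounded in $\ell_q$ norm, $1<q\le2$, and up to logarithms under an $\ell_1$ bound or exact sparsity. In the last two cases, $\log_2(1+k^2/n)+O(\log\log p)$ random bits are necessary and sufficient for selection at the noise level. Among incoherent, nearly tight designs, the number is $\log_2(k^2\log p/n)+O(1)$.
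\end{abstract}

\section{Introduction}

We observe $X$ and
\begin{equation}
Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $X\in\Rbb^{n\times p}$ has columns with $\|X_j\|^2\le n$, and $p>n$. The vector $\beta$ has at most $k$ large entries. Put $\mu_n=\sqrt{2\log p/n}$. An orthogonal design, if one existed, would let us find all coefficients above a constant times the \emph{noise level} $\sigma\mu_n$, with no false discoveries, whether or not smaller non-zero coefficients were present.

Joseph \cite{joseph} studies how close Orthogonal Matching Pursuit (OMP) comes to this benchmark. His starting point is a contrast. For a deterministic $X$, the usual conditions for selection call for $n$ of order $k^2$ or more. If the error probability is averaged over a random $X$, order $k\log p$ observations suffice, even when the small coefficients are only controlled in $\ell_1$ norm. The designs on the two sides of this contrast use no randomness and $np$ random variables, respectively. This leaves open how much of that randomness is responsible for the gain.

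We answer this question by describing the whole transition. Suppose that $X$ is drawn from a list of $N$ matrices, chosen in the best possible way. For $k$-sparse vectors, and for the approximately sparse vectors of \cite{joseph}, the smallest magnitude at which selection is possible turns out to be
\[
\sigma\sqrt{\frac{\log p}{n}}+\frac{\sigma k}{n\sqrt N},
\]
up to constants in the first term and logarithms in the second. Thus every two random bits halve the threshold until the noise level is reached. This happens when $Nn\approx k^2$. Between $n\approx k^2$ and $n\approx k$, therefore, one random bit is worth a doubling of the sample size. For $\ell_q$ control of the small coefficients, with $1<q\le2$, we obtain the corresponding law up to constant factors.

The rest of this section defines the problem and the procedure, and reviews earlier work. Section \ref{sec:results} states the results, and Sections \ref{sec:pfupper}--\ref{sec:pfsharp} prove them. Three auxiliary lemmas are proved in the appendices.

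\subsection{Design schemes and the corrected OMP}\label{subsec:alg}

An \emph{$N$-scheme} is a probability distribution on at most $N$ matrices in $\Rbb^{n\times p}$, all with column norms at most $\sqrt n$. A design generated from $b$ random bits is a $2^b$-scheme. The vector $\beta$ may depend on the scheme, but not on which matrix is drawn. The noise is independent of $X$.

A \emph{selector} is a rule $\hat S=\hat S(X,Y)\subseteq\{1,\ldots,p\}$. It may be randomized and may depend on the scheme and on all parameters of the problem other than $\beta$. It has \emph{resolution} $\rho$ on a class $\C$ if
\begin{equation}\label{eq:resolution}
\inf_{\beta\in\C}\PP_\beta\Big(\{j:|\beta_j|>\rho\}\subseteq\hat S\subseteq\{j:\beta_j\ne0\}\Big)\ge\frac9{10}.
\end{equation}
As in \cite{joseph}, the probability is over both $X$ and $\epsilon$.

Our upper bound uses the following procedure, which takes $k$ and a threshold $\tau$ as inputs.
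\begin{itemize}
\item Split the data into two parts $(X',Y')$ and $(X'',Y'')$, each with $m=\lfloor n/2\rfloor$ rows.
\item Run $60k$ steps of the OMP on $(X',Y')$. Each step adds the column most correlated with the residual and refits by least squares. Call the result $\tilde\beta$.
\item Set $\hat\beta=\tilde\beta+(X'')^\trn(Y''-X''\tilde\beta)/m$ and $\hat S=\{j:|\hat\beta_j|>2\tau\}$.
\end{itemize}

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\ppp\cdot\ppp$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $e_j$ for the $j$th unit vector. The coherence is $\gamma(X)=\max_{i\ne j}|X_i^\trn X_j|/n$. The Gaussian width of $T\subseteq\Rbb^p$ is $w(T)=\E\sup_{x\in T}g^\trn x$, where $g\sim N(0,I_p)$. The letters $c,C$ denote positive constants, which may change from line to line. They depend at most on the fixed parameters $q$, $\kappa$ and $D$ introduced below. We write $a\asymp b$ if $ca\le b\le Ca$.

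\subsection{Related work}

Recovery guarantees averaged over a random design were given by Tropp and Gilbert \cite{tg} for the OMP and by Wainwright \cite{wainwright} for the Lasso. Joseph \cite{joseph} added partial recovery and approximate sparsity for the OMP with noise. The closest recent work is that of Chen, Li, Tian and Zhu \cite{cltz}. They attain the noise level in $\ell_\infty$ norm from order $k\log p$ observations with an i.i.d.\ design. They also show that a Gaussian design needs order $k^2$ rows when both signal and noise may be chosen after seeing it. They do not consider designs with a limited amount of randomness.

There is a similar pair of extremes in noiseless sketching. Recovery with error $\|\beta\|_1/k$ in $\ell_\infty$ norm needs about $k^2$ deterministic measurements \cite{ganguly,nnw}, but only about $k$ random ones, which CountSketch generates from $O(\log^2p)$ bits \cite{ccf}. See \cite{mathe} for this phenomenon in approximation theory. One can apply a deterministic lower bound to an $N$-scheme by stacking its matrices. That gives nothing once $Nn\ge p$, since the stacked matrix may be injective. Our lower bounds have no such restriction.

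Sufficient numbers of random bits for dimension reduction and compressed sensing are given in \cite{kmn,jkm}, and the question for Monte Carlo integration is treated in \cite{hnp}. Kuppinger, Durisi and B\"olcskei \cite{kdb} ask how much randomness is needed in the signal rather than in the design. In statistics, Robins and Ritov \cite{rr} showed that averaging over a known design distribution can be essential in high dimensions. Cai and Guo \cite{cg} found a term $\sigma k\log p/n$ in the error for one coefficient when that distribution is unknown. Fixed designs with convex coefficient classes are treated in \cite{akk}. Our contribution is the dependence on $N$, for which we know of no earlier matching bounds.

Several ingredients of the proofs are borrowed. Sampling a short list that serves all inputs is Newman's idea \cite{newman}. The correction step is the debiasing step of \cite{zz,jm}. The trace argument in Lemma \ref{lem:hidden} is that of the Welch bound \cite{welch}. Priors obtained by polynomial duality go back to \cite{lns,cl}, and Riesz products are classical \cite{zygmund}.

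\section{Results}\label{sec:results}

For $1\le q\le2$ and $R\ge0$, let
\[
\C_q(k,R)=\{\beta:\ \|\beta_{S^c}\|_q\le R\ \text{ for some $S$ with }|S|\le k\}.
\]
Taking $R=0$ gives the $k$-sparse vectors. We call $\C_1(k,\sigma k\mu_n)$ the \emph{approximately sparse} class. Up to replacing $k$ by $2k$, it is the class in \cite{joseph}: at most $k$ coefficients exceed the noise level, and the others have $\ell_1$ norm at most $\sigma k\mu_n$.

Throughout we assume that
\begin{equation}\label{eq:standing}
p\ge4n,\qquad 1\le k\le c_0\,n/\log p,\qquad R\le\sigma k^{1/q-1/2},
\end{equation}
where $c_0$ is a small absolute constant. The last condition ensures that the coefficients outside the $2k$ largest have Euclidean norm at most $\sigma$. It holds for the approximately sparse class.

Let $\rho_N$ be the infimum of the resolutions on $\C_q(k,R)$ over all $N$-schemes and all selectors. Define
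\begin{equation}\label{eq:w}
w=\frac{\sigma k\log p}{\sqrt n}+R\,\omega_q,\qquad
\omega_q=\begin{cases}\sqrt{\log p},&q=1,\\ p^{1-1/q},&1<q\le2.\end{cases}
\end{equation}
Up to constants, the first term of $w$ bounds the Gaussian width of the $k$-sparse vectors with entries below the noise level. The second is the width of the $\ell_q$ ball of radius $R$.

\subsection{Recovery with few random bits}\label{subsec:upper}

\begin{thm}\label{thm:upper}
For every $N\ge1$ there is an $N$-scheme of matrices with entries $\pm1$, generated from at most $\log_2N$ fair bits, with the following property. For each $\beta\in\C_q(k,R)$, with probability at least $9/10$ the corrected OMP satisfies
\begin{equation}\label{eq:tau}
\|\hat\beta-\beta\|_\infty\le\tau:=C_1\Big(\sigma\mu_n+\frac{w}{\sqrt{Nn}}\Big),
\end{equation}
where $C_1\ge1$ depends only on $q$. On this event,
\[
\{j:|\beta_j|>3\tau\}\subseteq\hat S\subseteq\{j:|\beta_j|>\tau\}.
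\]
In particular, $\rho_N\le3\tau$.
\end{thm}

Since $\tau\ge\sigma\mu_n$, no coefficient below the noise level is selected. This is the stronger notion of no false discoveries used in \cite{joseph}. The lower bounds below apply even to the weaker notion in \eqref{eq:resolution}.

\subsection{Lower bounds for arbitrary designs}\label{subsec:lower}

\begin{thm}\label{thm:lower}
For every $N\ge1$,
\[
\rho_N\ge c\left(\sigma\mu_n+\frac1{\sqrt{Nn}}\Big[\frac{\sigma k}{\sqrt n\,\log n}+R\,p^{1-1/q}\Big]\right).
\]
\end{thm}

Nothing is assumed here about the matrices except the normalization of their columns. The two theorems together give the following.

\begin{cor}\label{cor:lq}
Let $1<q\le2$, and suppose that the second term of $w$ is at least the first. Then, for all $N\ge1$,
\[
\rho_N\asymp\sigma\mu_n+\frac{R\,p^{1-1/q}}{\sqrt{Nn}} .
\]
\end{cor}

\subsection{Sharp results for incoherent designs}\label{subsec:sharp}

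For the approximately sparse class, the two theorems differ by a factor of at most $C\sqrt{\log p}$. For $k$-sparse vectors the factor is at most $C\log p\log n$. We close both gaps near the noise level for a standard type of design. Call $X$ \emph{$\kappa$-spread} if
\begin{equation}\label{eq:spread}
\|X_j\|^2=n\ \text{ for all }j,\qquad \gamma(X)\le n^{-\kappa},\qquad \ppp XX^\trn/p-I\ppp\le n^{-\kappa}.
\end{equation}
These are incoherent, nearly tight frames. For $p\ge n^{1+3\kappa}$ in the range below, they include typical random sign matrices.

\begin{thm}\label{thm:sharp}
Fix $\kappa\in(0,1/3]$. Let $n\ge n_0(\kappa)$ and $n^{1+3\kappa}\le p\le n^{1/\kappa}$. Consider any $N$-scheme of $\kappa$-spread matrices with coherence at most $\gamma$, where $N\ge n\gamma^2\log p$. If a selector has resolution $\rho$ on the $k$-sparse vectors, then
\[
\rho\ge c\,\sigma\min\Big\{\frac{k\log p}{n\sqrt N},\ \frac{n^{\kappa/3}}{\sqrt n}\Big\}.
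\]
\end{thm}

The first term is exactly the second term of \eqref{eq:tau}, up to a constant. The cap exceeds the noise level by a power of $n$.

\subsubsection{The number of random bits}

Fix $D\ge6C_1$. Let $N^*$ be the least $N$ for which some $N$-scheme and selector have resolution $D\sigma\mu_n$.

\begin{cor}\label{cor:bits}
\begin{enumerate}[(a)]
\item In the setting of Corollary \ref{cor:lq},
\[
N^*\asymp1+\frac{R^2p^{2-2/q}}{\sigma^2\log p}.
\]
\item For the approximately sparse class, $ck^2/n\le N^*\le1+Ck^2\log p/n$. For $k$-sparse vectors the same upper bound holds, and $N^*\ge ck^2/(n\log^2n\,\log p)$. In both cases,
\[
\log_2N^*=\log_2(1+k^2/n)+O(\log\log p).
\]
\item Let $n,p$ be as in Theorem \ref{thm:sharp}, with $n\ge n_0(\kappa,D)$. There are constants $c_2,C_2$ such that the following holds for $k\ge C_2\sqrt{n\log p}$. Among schemes of $\kappa$-spread matrices with coherence at most $c_2k/n$, and for both classes in (b),
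\[
N^*\asymp k^2\log p/n .
\]
\end{enumerate}
\end{cor}

For example, take $n\asymp k\log p$, the sample size in \cite{joseph}. Part (c) says that the number of matrices needed has order exactly $k$. If instead the small coefficients are only known to have Euclidean norm at most $\sigma$, part (a) gives order exactly $p/\log p$.

The lower bounds also apply when randomness is measured by entropy. Let $X$ have a discrete law with Shannon entropy $H$ bits, and let $N\ge2$. At most $N$ matrices have probability $1/N$ or more, and by Markov's inequality they have total mass at least $1-H/\log_2N$. Conditioning on this set gives an $N$-scheme. Hence, for $\rho<\rho_N$, every selector fails the inclusions in \eqref{eq:resolution} with probability at least $(1-H/\log_2N)/10$ for some $\beta$. A vanishing error probability at the noise level therefore requires $H\ge(1-o(1))\log_2N^*$ as $N^*\to\infty$.

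In the proofs we use the rescaled model
\[
y=A\theta+z,\qquad A=X/\sqrt n,\qquad\theta=\sqrt n\beta/\sigma,\qquad z\sim N(0,I_n).
\]
The columns of $A$ have norm at most one, the noise level becomes $\sqrt{2\log p}$, and $R$ becomes $\bar R=\sqrt nR/\sigma$.

\section{Proof of results in Subsection \ref{subsec:upper}}\label{sec:pfupper}

A given vector can be made unfavourable for any one matrix. The following lemma, proved in Appendix \ref{app:max}, limits how unfavourable it can be for many matrices at once.

\begin{lem}\label{lem:max}
Let $B_1,\ldots,B_L$ be independent $m\times p$ matrices with i.i.d.\ entries uniform on $\{\pm1/\sqrt m\}$, and let $H_r=B_r^\trn B_r-I$. If $T\subseteq\Rbb^p$ is compact and $\|x\|\le d$ on $T$, then
\begin{align}
\E\sup_{x\in T}\frac1L\sum_{r=1}^L\|H_rx\|_\infty&\le C\Big(d\sqrt{\frac{\log p}m}+\frac{w(T)}{\sqrt{Lm}}\Big),\label{eq:max1}\\
\E\sup_{x\in T}\frac1L\sum_{r=1}^L\|B_rx\|&\le C\Big(d+\frac{w(T)}{\sqrt{Lm}}\Big).\label{eq:max2}
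\end{align}
\end{lem}

We also use a theorem of Zhang \cite[Theorem 2.1]{zhang}. Suppose that
\begin{equation}\label{eq:rip}
\tfrac23\|v\|^2\le\|Bv\|^2\le\tfrac43\|v\|^2\quad\text{for all $31s$-sparse }v.
\end{equation}
If $u$ is $s$-sparse, then $30s$ steps of the OMP on the data $Bu+e$ give an estimate $\tilde u$ with
\begin{equation}\label{eq:zhang}
\|\tilde u-u\|\le C\max\{|e^\trn Bv|:\ \|v\|=1,\ v\text{ is $31s$-sparse}\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\theta=u+x$, where $u$ contains the $2k$ largest entries of $\theta$. Then $\|x\|_q\le\bar R$ and $\|x\|_\infty\le\bar Rk^{-1/q}$. It follows that $x$ belongs to
\[
T=\{x:\|x\|_q\le\bar R,\ \|x\|\le d\},\qquad d=\bar Rk^{1/2-1/q}\le\sqrt n .
\]
By H\"older's inequality, $w(T)\le C\bar R\omega_q$. Let $U$ be the set of $62k$-sparse unit vectors, so that $w(U)\le C\sqrt{k\log(ep/k)}$.

We first construct the scheme. Let $L$ be the largest power of two not exceeding $\min\{N,n/\log p\}$, and $L'$ the largest power of two not exceeding $N/L$. Then $N/2<LL'\le N$. Draw independent matrices $B'_b$ and $B''_{br}$ as in Lemma \ref{lem:max}, for $b\le L'$ and $r\le L$. Put $H_{br}=(B''_{br})^\trn B''_{br}-I$ and
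\[
\Theta_b=\sup_{v\in U}\frac1L\sum_r\|H_{br}v\|_\infty,\qquad
\psi=\sqrt{\frac{\log p}n}+\sqrt{\frac{k\log(ep/k)}{Ln}} .
\]
With $s=2k$ and $c_0$ small, each $B'_b$ satisfies \eqref{eq:rip} with probability at least $0.999$ \cite{bddw}. By Lemma \ref{lem:max} and Markov's inequality, each of the following has probability at least $0.9$:
\begin{enumerate}[(i)]
\item at least $99\%$ of the $B'_b$ satisfy \eqref{eq:rip};
\item $\sup_{x\in T}\frac1{L'}\sum_b\|B'_bx\|\le C\big(d+w(T)/\sqrt{L'n}\big)$;
\item $\sup_{x\in T}\frac1{LL'}\sum_{b,r}\|H_{br}x\|_\infty\le C\big(\sqrt{\log p}+w(T)/\sqrt{Nn}\big)$;
\item $\frac1{L'}\sum_b\Theta_b\le C\psi$.
\end{enumerate}
Fix a realization satisfying all four. The scheme picks $(b,r)$ uniformly and uses $X'=\sqrt mB'_b$ and $X''=\sqrt mB''_{br}$. If $n$ is odd, append a row of signs, drawn once and never used.

From now on only $(b,r)$ and the noise are random. After rescaling, the data are $B'_b\theta+z'$ and $B''_{br}\theta+z''$, where $z',z''$ have independent $N(0,n/m)$ entries. Let $\tilde u$ be the OMP estimate and $v=u-\tilde u$. The error of the corrected estimate is
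\begin{equation}\label{eq:decomp}
\hat\theta-\theta=H_{br}v+H_{br}x+(B''_{br})^\trn z''.
\end{equation}
Except with probability $0.02$, both $\|(B'_b)^\trn z'\|_\infty$ and $\|(B''_{br})^\trn z''\|_\infty$ are at most $C\sqrt{\log p}$. Apply \eqref{eq:zhang} with $e=B'_bx+z'$. By (i), (ii) and Markov's inequality, except with a further probability $0.02$,
\[
\|v\|\le C\big(d+\sqrt{k\log p}+w(T)/\sqrt{L'n}\big).
\]
The vector $v$ is $62k$-sparse. It depends on $b$ and $z'$ but not on $r$. Markov's inequality in $r$, and then in $b$ using (iv), gives $\|H_{br}v\|_\infty\le C\psi\|v\|$ except with probability $0.02$. Likewise, $\|H_{br}x\|_\infty$ is at most $100$ times the right side of (iii), except with probability $0.01$.

It remains to bound $\psi\|v\|$. Since $L\le n/\log p$ and $k\log p\le n$, we have $\psi\le C/\sqrt L$. Hence
\[
\psi\,w(T)/\sqrt{L'n}\le Cw(T)/\sqrt{Nn}.
\]
Next, $d+\sqrt{k\log p}\le2\sqrt n$. If $L>n/(2\log p)$, then $\psi\le C\sqrt{\log p/n}$, and so $\psi(d+\sqrt{k\log p})\le C\sqrt{\log p}$. Otherwise $L>N/2$. In that case we use
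\[
d\sqrt{k\log(ep/k)}=\bar Rk^{1-1/q}\sqrt{\log(ep/k)}\le C\bar R\omega_q
\]
to obtain
\[
\psi\big(d+\sqrt{k\log p}\big)\le C\Big(\sqrt{\log p}+\frac{\bar R\omega_q+k\log p}{\sqrt{Nn}}\Big).
\]
Thus, with probability at least $0.93$, each term of \eqref{eq:decomp} is bounded in $\ell_\infty$ norm by a constant times the last expression. Multiplying by $\sigma/\sqrt n$ gives \eqref{eq:tau}. The statement about $\hat S$ follows from the triangle inequality.
\end{proof}

\section{Proof of results in Subsection \ref{subsec:lower}}\label{sec:pflower}

Let the scheme choose $A_r$ with probability $\pi_r$, for $r=1,\ldots,N$. We first find a variable that half of the matrices confuse with a short combination of the other variables. The combination differs from one matrix to another.

\begin{lem}\label{lem:hidden}
Let $4n\le p'\le p$. There are an index $j\le p'$, a set $\mathcal G$ with $\sum_{r\in\mathcal G}\pi_r\ge1/2$, and vectors $h_r$ supported on $\{1,\ldots,p'\}\setminus\{j\}$, such that
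\[
A_rh_r=A_re_j\quad\text{and}\quad\|h_r\|^2\le4n/p'\qquad\text{for all }r\in\mathcal G .
\]
\end{lem}

\begin{proof}
Keep only the first $p'$ columns, and let $P_r$ be the projection onto the row space of $A_r$. Its trace is at most $n$, so some $j$ has $\sum_r\pi_r(P_r)_{jj}\le n/p'$. Let $\mathcal G$ be the set of $r$ with $\ell_r:=(P_r)_{jj}\le2n/p'$. It has probability at least $1/2$, and $\ell_r\le1/2$ on it. Put
\[
h_r=e_j-\frac{(I-P_r)e_j}{1-\ell_r}.
\]
The $j$th entry of $h_r$ is zero, and $A_rh_r=A_re_j$. Also $\sum_{i\ne j}(P_r)_{ij}^2=\ell_r(1-\ell_r)$, so $\|h_r\|^2=\ell_r/(1-\ell_r)\le4n/p'$.
\end{proof}

To handle exact sparsity we need two more lemmas, proved in Appendices \ref{app:poisson} and \ref{app:bernstein}. For a finite measure $\nu$ on $\Rbb^p$, let $\zeta(\nu)$ be the sum of the points of a Poisson process with intensity $\nu$, independent of the noise.

\begin{lem}\label{lem:poisson}
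Let $b_0,b_1\in\Rbb^p$ and let $\nu_0,\nu_1$ be finite measures on $\Rbb^p$. The total variation distance between the laws of $A(b_l+\zeta(\nu_l))+z$, for $l=0,1$, is at most $\frac12\E|V|$, where
\[
V=z^\trn A(b_1-b_0)+\int\Big(e^{z^\trn Av-\|Av\|^2/2}-1\Big)\,(\nu_1-\nu_0)(dv).
\]
\end{lem}

\begin{lem}\label{lem:bernstein}
For each integer $M\ge1$ there is a compactly supported signed measure $\Delta$ on $\Rbb$, with $|\Delta|(\Rbb)\le3\sqrt M$, whose moments $\alpha_l=\int v^l\Delta(dv)$ satisfy
\[
\alpha_0=0,\qquad\alpha_1=1,\qquad\sum_{l\ge2}\alpha_l^2/l!\le4\cdot2^{-M}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to treat the three terms separately. In each case we choose $t>0$ and show that no selector has resolution less than $t$ in the rescaled model.

\emph{The noise level.} Let $\theta=te_j$, with $j$ uniform and $t^2=(\log p)/2$. A selector with resolution less than $t$ returns $\{j\}$ with probability at least $0.9$. But the mutual information between $j$ and $(A,y)$ is at most $t^2/2$. By Fano's inequality, the error probability is at least $1-(t^2/2+\log2)/\log p\ge1/4$.

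\emph{A prior that hides one coefficient.} Apply Lemma \ref{lem:hidden}. Let $s$ be uniform on $\{0,1\}$, let the $g_r$ be standard normal, all independent, and put
\[
x=2t\sum_{r\in\mathcal G}g_rh_r .
\]
Then $x_j=0$ and
\begin{equation}\label{eq:xnorm}
\E\|x\|^2\le16t^2Nn/p'.
\end{equation}
For $r\in\mathcal G$,
\[
A_r(tse_j+x)=t(s+2g_r)A_re_j+2t\sum_{r'\in\mathcal G,\ r'\ne r}g_{r'}A_rh_{r'} .
\]
The last sum is independent of $(s,g_r)$, so the data carry no more information about $s$ than $s+2g_r$ does. With $\Phi$ the standard normal distribution function, we conclude:
\begin{quote}
$(*)$ If $r\in\mathcal G$ and $\zeta$ is independent of $(s,(g_{r'}),z)$, then every guess of $s$ based on $A_r(tse_j+x+\zeta)+z$ errs with probability at least $\Phi(-1/4)>0.4$.
\end{quote}
On the other hand, suppose that $\theta$ is random, with $\theta_j=ts$, and lies in the class with probability at least $0.99$. If a selector has resolution less than $t$, then the guess $1\{j\in\hat S\}$ errs with probability at most $0.11$.

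\emph{The term involving $R$.} Take $p'=p$, $\theta=tse_j+x$ and
\[
t=\frac{\bar Rp^{1-1/q}}{40\sqrt{Nn}} .
\]
By \eqref{eq:xnorm} and Markov's inequality, $\|x\|_q\le p^{1/q-1/2}\|x\|\le\bar R$ with probability at least $0.99$. By $(*)$, every guess errs with probability at least $0.2$ when averaged over $r$. This exceeds $0.11$.

\emph{The term involving $k$.} Take $p'=4n$. We replace $x$ by a sparse vector whose effect on the data is almost the same, apart from independent noise. Put
\[
u_i=\sqrt{2\log(1000n)\,\E x_i^2}.
\]
The event $\mathcal B=\{|x_i|\le u_i\text{ for all }i\}$ has probability at least $0.99$. By \eqref{eq:xnorm} and the Cauchy--Schwarz inequality,
\[
\sum_iu_i\le4t\sqrt{2Nn\log(1000n)}.
\]
Take $\Delta$ from Lemma \ref{lem:bernstein} with $M=\lceil2\log_2n\rceil$. Let $t=ck/(\sqrt{Nn}\log n)$, with $c$ so small that $3\sqrt M\sum_iu_i\le k/100$.

On $\mathcal B$, the measures $u_i|\Delta|+x_i\Delta$ are non-negative. Place the $i$th of them on the $i$th coordinate axis, and call their sum $\nu_x$. Off $\mathcal B$, set $\nu_x=\nu_0$. Define
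\[
\theta=tse_j+\zeta(\nu_x).
\]
Since $u_j=0$, we have $\theta_j=ts$. Since $\alpha_0=0$, the mass of $\nu_x$ is $|\Delta|(\Rbb)\sum_iu_i\le k/100$. So with probability at least $0.99$ there are fewer than $k$ Poisson points, and $\theta$ is $k$-sparse.

Fix $r$, $s$ and an $x$ for which $\mathcal B$ holds. Use Lemma \ref{lem:poisson} to compare $\theta$ with $tse_j+x+\zeta(\nu_0)$. Writing $a_i=A_re_i$, we get $V=\sum_ix_iV_i$, where
\[
V_i=\int\big(e^{v\,z^\trn a_i-v^2\|a_i\|^2/2}-1\big)\Delta(dv)-z^\trn a_i .
\]
Expand the exponential in Hermite polynomials. The term of degree one cancels because $\alpha_1=1$, and orthogonality gives
\[
\E V_i^2=\sum_{l\ge2}\alpha_l^2\|a_i\|^{2l}/l!\le4/n^2 .
\]
Thus $\frac12\E|V|\le\sum_iu_i/n\le0.01$. Allowing for the failure of $\mathcal B$, the joint law of $(s,y)$ is within total variation distance $0.02$ of one covered by $(*)$. Every guess therefore errs with probability at least $\frac12(0.4-0.02)>0.11$.

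Multiplying the three values of $t$ by $\sigma/\sqrt n$ gives the three terms of the theorem.
\end{proof}

\section{Proof of results in Subsection \ref{subsec:sharp}}\label{sec:pfsharp}

The prior of Section \ref{sec:pflower} adds up $N$ perturbations aimed at the same variable. To recover the logarithms, we give each matrix its own target variable and multiply the perturbations instead. The resulting Riesz product moves the small coefficients to the rare positions that mislead many matrices at once. These coefficients can also be made as large as a constant times the noise level.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $N>k/2$, then $k\log p/\sqrt{Nn}\le C\sqrt{\log p}$, and the claim follows from Theorem \ref{thm:lower}. So assume $N\le k/2$. List the matrices as $A_1,\ldots,A_N$, repeating some if necessary. Define
\[
G_r=A_r^\trn A_r,\qquad W_r=\sqrt n\,(G_r-I),\qquad K_r=W_r^2/p,\qquad E_r=\frac npA_rA_r^\trn-I.
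\]
By \eqref{eq:spread}, $\ppp E_r\ppp\le n^{-\kappa}$. Hence $\ppp G_r\ppp\le2p/n$ and $\ppp K_r\ppp\le4p/n$. Also
\[
K_r=(1-2n/p)G_r+A_r^\trn E_rA_r+(n/p)I .
\]
It follows that, for $i\ne i'$,
\begin{equation}\label{eq:Kfacts}
K_r(i,i)\le2,\qquad|K_r(i,i')|\le2n^{-\kappa},\qquad\|K_r\|_F\|G_r\|_F\le4p^2/n .
\end{equation}
The last bound uses $\|B\|_F^2\le\ppp B\ppp\operatorname{tr}B$ for positive semi-definite $B$.

\emph{The prior.} Put
\[
a^2=\frac{\kappa^2}3\log p,\qquad\lambda=\frac a{\sqrt N},\qquad t=\frac{2a\lambda k_0}{\sqrt n},
\]
where $k_0$ is the largest real number with $k_0\le k/100$ and $t\le n^{\kappa/3}$. Then
\begin{equation}\label{eq:tsharp}
t=\min\Big\{\frac{\kappa^2k\log p}{150\sqrt{Nn}},\ n^{\kappa/3}\Big\}.
\end{equation}
The assumption $N\ge n\gamma^2\log p$ ensures that all entries of $\lambda W_r$ lie in $[-1,1]$.

Draw independent uniform indices $j_1,\ldots,j_N\in\{1,\ldots,p\}$ and independent uniform signs $s_1,\ldots,s_N$. For $\eta=\pm1$, let
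\[
Q_i^\eta=\prod_{r=1}^N\big(1+\eta\lambda s_rW_r(j_r,i)\big).
\]
These variables are non-negative and have mean one, even given the indices. With $\delta_v$ the point mass at $v$, set
\[
\nu=\frac{k_0}{2p}\sum_{i=1}^p\sum_{\eta=\pm1}Q_i^\eta\,\delta_{\eta ae_i},\qquad
\theta=\zeta(\nu)-t\sum_{r=1}^N1\{s_r=1\}\,e_{j_r}.
\]
The expected number of Poisson points is $k_0$. Since $N\le k/2$, the vector $\theta$ is $k$-sparse with probability at least $0.98$. For each $r$, the probability that another target or a Poisson point falls on coordinate $j_r$ is at most $(N+k_0)/p=o(1)$. Outside that event,
\begin{equation}\label{eq:target}
\theta_{j_r}=-t\,1\{s_r=1\}.
\end{equation}

\emph{Matrix $r$ does not reveal $s_r$.} Fix $r$, and drop it from $A_r,G_r,W_r,K_r,E_r$ and $j_r$. Condition on all the indices and on all signs other than $s_r$. Let $D_i^\eta$ be the product $Q_i^\eta$ with its $r$th factor removed. Put $\xi=A^\trn z$ and
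\[
U_i=\sum_{\eta=\pm1}\eta D_i^\eta\big(e^{\eta a\xi_i-a^2/2}-1\big).
\]
Lemma \ref{lem:poisson} bounds the total variation distance between the conditional laws of $y$ under $s_r=1$ and $s_r=-1$ by $\frac12\E_z|V|$, where
\[
V=\frac{k_0\lambda}p\sum_iW(j,i)\,U_i-t\xi_j .
\]
We show that $\E V^2=o(1)$, the expectation now being over all the variables. Put $Z_i=U_i-2a\xi_i$, and write $V=V'+V''$ with
\[
V'=\frac{2ak_0\lambda}p(W\xi)_j-t\xi_j,\qquad V''=\frac{k_0\lambda}p\sum_iW(j,i)Z_i .
\]

The value of $t$ was chosen to make the two terms of $V'$ nearly cancel. Indeed,
\[
V'=t\Big(\frac np(G\xi)_j-\frac np\xi_j-\xi_j\Big)=t\Big((Ae_j)^\trn Ez-\frac np\xi_j\Big),
\]
so $\E(V')^2\le4t^2n^{-2\kappa}$.

For $V''$, note that the $Z_i$ are independent of $j$, and that $\E\,W(j,i)W(j,i')=K(i,i')$. Therefore
\begin{equation}\label{eq:V2}
\E(V'')^2=\frac{t^2n}{4a^2p^2}\sum_{i,i'}K(i,i')\,\E Z_iZ_{i'} .
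\end{equation}
Fix $i,i'$ and write $g=G(i,i')$. By independence, $\E D_i^\eta D_{i'}^{\eta'}=\Pi_{\eta\eta'}$, where
\[
\Pi_\pm=\prod_{r'\ne r}\big(1\pm\lambda^2K_{r'}(i,i')\big).
\]
The Gaussian moment generating function gives
\begin{align*}
\E\big(e^{\eta a\xi_i-a^2/2}-1\big)\big(e^{\eta'a\xi_{i'}-a^2/2}-1\big)&=e^{\eta\eta'a^2g}-1,\\
\E\big(e^{\eta a\xi_i-a^2/2}-1\big)\xi_{i'}&=\eta ag .
\end{align*}
Together with $\E D_i^\eta=1$, these yield
\begin{equation}\label{eq:ZZ}
\E Z_iZ_{i'}=2\Pi_+(e^{a^2g}-1)+2\Pi_-(1-e^{-a^2g})-4a^2g .
\end{equation}

If $i=i'$, then $g=1$, $\Pi_+\le e^{2a^2}$ and $0\le\Pi_-\le1$. Hence
\[
\E Z_i^2\le4e^{3a^2}=4p^{\kappa^2}\le4n^\kappa .
\]
If $i\ne i'$, then $|g|\le n^{-\kappa}$, and by \eqref{eq:Kfacts},
\[
|\Pi_\pm-1|\le\exp(2a^2n^{-\kappa})-1\le Ca^2n^{-\kappa}.
\]
The first-order terms in \eqref{eq:ZZ} cancel, leaving $|\E Z_iZ_{i'}|\le Ca^4n^{-\kappa}|G(i,i')|$. Substitute these bounds in \eqref{eq:V2}, and use the Cauchy--Schwarz inequality and \eqref{eq:Kfacts}. For large $n$,
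\[
\E(V'')^2\le\frac{t^2n}{4a^2p^2}\Big(8pn^\kappa+Ca^4n^{-\kappa}\frac{p^2}n\Big)\le Ct^2n^{-\kappa}\log p ,
\]
where we used $p\ge n^{1+3\kappa}$. Since $t\le n^{\kappa/3}$ and $\log p\le\kappa^{-1}\log n$, we obtain $\E V^2=o(1)$, uniformly in $r$.

\emph{Conclusion.} Whichever matrix $A_r$ is drawn, every guess of $s_r$ based on $y$ and $j_r$ errs with probability at least $1/2-o(1)$. Suppose that a selector had resolution less than $t$. By \eqref{eq:target}, the guess that $s_r=1$ exactly when $j_r\in\hat S$ would err with probability at most $0.1+0.02+o(1)$, averaged over $r$. This is a contradiction for large $n$. The theorem follows from \eqref{eq:tsharp}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bits}]
If $N\ge w^2/(2\sigma^2\log p)$, Theorem \ref{thm:upper} gives resolution $6C_1\sigma\mu_n$. For both classes in (b), $w\asymp\sigma k\log p/\sqrt n$. This proves the upper bounds in (a) and (b). The lower bounds follow by solving for $N$ in Theorem \ref{thm:lower}.

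For the lower bound in (c), let $N_1=\lfloor2c_2^2k^2\log p/n\rfloor$. Once $C_2$ is large enough in terms of $c_2$, we have $N_1\ge n\gamma^2\log p$ for $\gamma=c_2k/n$. A scheme with at most $N_1$ matrices is an $N_1$-scheme, so Theorem \ref{thm:sharp} bounds its resolution below by
\[
c\,\sigma\min\big\{\mu_n/c_2,\ n^{\kappa/3-1/2}\big\},
\]
with $c$ depending only on $\kappa$. This exceeds $D\sigma\mu_n$ if $c_2$ is small and $n$ is large. The bound applies to both classes, since both contain the $k$-sparse vectors.

For the upper bound in (c), take $N\asymp k^2\log p/n$, so that $N\le Cn$. Each design drawn in Section \ref{sec:pfupper} is marginally a matrix of i.i.d.\ signs. By Hoeffding's inequality and \cite[Theorem 4.6.1]{vershynin}, it satisfies
\[
\gamma(X)\le C\sqrt{\log p/n}\quad\text{and}\quad\ppp XX^\trn/p-I\ppp\le C\sqrt{n/p},
\]
except with probability $p^{-2}+2e^{-n}$. Conditions (i)--(iv) of that section hold together with probability at least $0.6$. We may therefore choose the realization so that all the designs also satisfy these two bounds. For $C_2$ and $n$ large, they are $\kappa$-spread and have coherence at most $c_2k/n$.
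\end{proof}

\section{Conclusion}

The benefit of a random design for variable selection grows as the square root of the number of available matrices, until the noise level is reached. For the sparsity classes of \cite{joseph}, about $\log_2(k^2/n)$ random bits give the whole benefit, and no choice of matrices or procedure can manage with substantially fewer.

Two points are not settled. First, for exact sparsity and $\ell_1$ control, the number of bits is determined to within a constant only for the designs of Corollary \ref{cor:bits}(c). For arbitrary schemes an additive gap of order $\log\log p$ remains. Second, the list in Theorem \ref{thm:upper} is obtained by the probabilistic method. It is fixed once and may be made public, but we do not have an explicit list of the optimal length.

\appendix

\section{Proof of Lemma \ref{lem:max}}\label{app:max}

If $g$ is standard normal, then $\operatorname{sign}(g)=\sqrt{\pi/2}\;\E[g\mid\operatorname{sign}(g)]$. By Jensen's inequality, replacing independent signs by independent $N(0,\pi/2)$ variables cannot decrease the expectation of a convex function. Neither can adding independent centred noise.

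For \eqref{eq:max1}, write
\[
\sup_{x\in T}\sum_r\|H_rx\|_\infty=\max_vf(v),\qquad f(v)=\sup_{x\in T}v^\trn x,
\]
where $v$ ranges over the $(2p)^L$ vectors $\sum_rs_rH_re_{j_r}$ with $s_r=\pm1$ and $j_r\le p$. Fix one choice of the $s_r$ and $j_r$. Given column $j_r$ of each $B_r$, the coordinates of $v$ are independent, and each is $1/m$ times a sum of at most $Lm$ independent signs.

Put $b=\sqrt{\pi L/(2m)}$. The function $f$ is convex and $d$-Lipschitz. The comparison above and Gaussian concentration give, for $\lambda>0$ and $g\sim N(0,I_p)$,
\[
\E e^{\lambda f(v)}\le\E e^{\lambda bf(g)}\le\exp\big(\lambda b\,w(T)+\lambda^2b^2d^2/2\big).
\]
Summing over the choices and optimizing in $\lambda$, we get
\[
\E\max_vf(v)\le b\,w(T)+bd\sqrt{2L\log(2p)} .
\]
Division by $L$ gives \eqref{eq:max1}.

For \eqref{eq:max2}, let $B$ be the stacked $Lm\times p$ matrix, and let $T'$ be the product of $L$ unit balls of $\Rbb^m$. Then $\sum_r\|B_rx\|=\sup_{u\in T'}u^\trn Bx$. The set $T'$ has radius $\sqrt L$ and width at most $L\sqrt m$. For a standard Gaussian matrix $\Gamma$, Chevet's inequality \cite[Section 8.7]{vershynin} states that
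\[
\E\sup_{u\in T',\,x\in T}u^\trn\Gamma x\le C\big(d\,w(T')+\sqrt L\,w(T)\big).
\]
Apply the comparison once more and divide by $L\sqrt m$. \qed

\section{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}

Let $F$ be measurable with $0\le F\le1$, and put $\varphi(\theta)=\E F(A\theta+z)$. This function is smooth and has bounded derivatives. A Gaussian change of measure gives
\[
\varphi(\theta+v)=\E\big[F(A\theta+z)\,e^{z^\trn Av-\|Av\|^2/2}\big],\qquad
v^\trn\nabla\varphi(\theta)=\E\big[F(A\theta+z)\,z^\trn Av\big].
\]
For $u\in[0,1]$, let $b_u$ and $\nu_u$ be the linear interpolations between the given endpoints, and let $\theta_u=b_u+\zeta(\nu_u)$. The law of $\zeta(\nu)$ is $e^{-\nu(\Rbb^p)}\sum_{l\ge0}\nu^{*l}/l!$. Differentiating this series term by term gives
\begin{align*}
\frac d{du}\E\varphi(\theta_u)
&=\E\Big[(b_1-b_0)^\trn\nabla\varphi(\theta_u)+\int\big(\varphi(\theta_u+v)-\varphi(\theta_u)\big)(\nu_1-\nu_0)(dv)\Big]\\
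&=\E\big[F(A\theta_u+z)\,V\big].
\end{align*}
Since $\E V=0$, we may replace $F$ by $F-1/2$. The derivative is thus at most $\frac12\E|V|$ in absolute value. Integrate over $u$ and take the supremum over $F$. \qed

\section{Proof of Lemma \ref{lem:bernstein}}\label{app:bernstein}

Let $a=\sqrt M/3$. Bernstein's inequality states that
\[
|P'(0)|\le\frac Ma\max_{[-a,a]}|P|
\]
for every polynomial $P$ of degree at most $M$. By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\Delta$ on $[-a,a]$, of total variation at most $M/a=3\sqrt M$, such that $\int P\,d\Delta=P'(0)$ for all these polynomials. Hence $\alpha_0=0$, $\alpha_1=1$ and $\alpha_l=0$ for $2\le l\le M$. Since $l!\ge(l/e)^l$,
\[
\sum_{l>M}\frac{\alpha_l^2}{l!}\le9M\sum_{l>M}\frac{(M/9)^l}{l!}\le9M\sum_{l>M}(e/9)^l\le4M(e/9)^M\le4\cdot2^{-M}.
\]
This proves the lemma. \qed

\end{document}
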